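# A short convergence proof of the augmented Lagrangian method for sparse group Lasso problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhang, Sun and Toh showed that the inexact augmented Lagrangian method for the dual of the sparse group Lasso converges globally, at a linear rate that can be made arbitrarily fast. We give a short, self-contained proof of their theorem with the same constants. The error bound comes from a sum-of-squares identity, which shows that the objective gap controls the residual of a single linear system. The convergence analysis comes from one monotonicity inequality, used at two points. The proof needs only textbook convex calculus. It also covers overlapping groups and bounds the full duality gap.

## 1 Introduction

This paper concerns the sparse group Lasso (SGLasso) problem

$$
(\mathrm P)\qquad \min_{x\in\mathbb R^n}\ h(x):=\tfrac12\|\mathcal Ax-b\|^2+p(x),\qquad p(x):=\lambda_1\|x\|_1+\lambda_2\sum_{l=1}^{\nu}\omega_l\|x_{G_l}\|. \tag{1}
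$$

Here $\mathcal A:\mathbb R^n\to\mathbb R^m$ is linear, $b\in\mathbb R^m$, and the groups $G_l$ cover $\{1,\dots,n\}$. The parameters satisfy $\omega_l>0$, $\lambda_1,\lambda_2\ge0$ and $\lambda_1+\lambda_2>0$.

For disjoint groups, Zhang, Zhang, Sun and Toh [17] solve the dual of (P) by an inexact augmented Lagrangian method (ALM). Their main theorem [17, Theorem 4.1] gives global convergence, with arbitrarily fast linear rates for the primal iterates, the dual infeasibility and the dual objective. Its proof has two parts, both resting on substantial earlier work. The first takes the Luo–Tseng error bound of Zhang, Jiang and Luo [16] and converts it into a subdifferential error bound. The second identifies the ALM with an inexact proximal point algorithm and applies the theory of Rockafellar [11, 12], Luque [9], and Cui, Sun and Toh [2].

The first part can be shortened by known methods. Zhou and So [18] and Drusvyatskiy and Lewis [5] reduced such error bounds to regularity properties of the regularizer, and Lindstrom, Lourenço and Pong [8] treated group penalties through a conic reformulation. The shortest argument for the SGLasso that we know is due to Deng [4, Lemma 3.1]. It soft-thresholds the optimal dual vector and sorts the groups according to whether their dual constraint is active. It then identifies a product of rays and points containing the solutions, estimates the distance to this set for each kind of group, and applies Hoffman's bound [7].

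We share with [4] the expansion of $h$ about a solution and the use of Hoffman's bound, but we remove the steps between them. The $\ell_1$ terms are treated like all other norms, and each norm receives an auxiliary variable. The identity (6) below, whose unit-vector case appears in [4], then produces the required linear system directly. No thresholding, classification of groups or intermediate distance estimate is needed, and the groups may overlap.

For the second part, we replace the convergence theory of the proximal point algorithm by Lemma 4.1, which has a three-line proof. Estimates of this type are familiar from relative-error methods [6, 13] and from the analysis of the dual ALM by Tomioka, Suzuki and Sugiyama [14]. The final contraction estimate is Luque's argument [9]. The contribution here is the economy of the resulting proof.

Section 2 proves the error bound, and Section 4 proves the main theorem. Section 3 is independent of both. It gives a condensed proof of the generalized Jacobian theorem [17, Theorem 3.1], which underlies the inner solver. Section 5 concludes.

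**Notation.** The norm $\|\cdot\|$ is Euclidean, $\mathcal A^*$ is the adjoint of $\mathcal A$, and $p^*$ is the conjugate of $p$. We write $\mathrm{Prox}_f(u):=\arg\min_x\{f(x)+\frac12\|x-u\|^2\}$. Since $p$ is a norm, the solution set $\Omega$ of (P) is nonempty, compact and convex. We denote the optimal value by $\bar h$ and the projection onto $\Omega$ by $\Pi$, and we put $d(x):=\operatorname{dist}(x,\Omega)$. We freely use the following standard facts [10]: the sum and chain rules for finite convex functions, the monotonicity and closed graph of subdifferentials, the Fenchel–Young inequality with its equality case, and the gradient formula for the Moreau envelope.

## 2 Preliminaries

Taking the maps $x\mapsto\lambda_1x_i$ and $x\mapsto\lambda_2\omega_lx_{G_l}$ as $B_1,\dots,B_N$, we can write

$$
p(x)=\sum_{j=1}^N\|B_jx\|. \tag{2}
$$

Sections 2 and 4 use only that $p$ is a norm of this form.

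We first record the case of Hoffman's bound [7] that we need. The proof is a version of the known sign-consistency argument (cf. [3, Theorem 3.1]).

**Lemma 2.1.** *Let $K\subseteq\mathbb R^s$ be a product of closed intervals, let $L$ be a linear map, and suppose that $F:=\{\xi\in K\mid L\xi=c\}$ is nonempty. Then there is $H>0$ such that $\operatorname{dist}(\xi,F)\le H\|L\xi-c\|$ for all $\xi\in K$.*

*Proof.* Let $\eta$ be the point of $F$ nearest to $\xi\in K$. Let $C$ be the closed cone of vectors $u$ such that each $u_i$ is a nonnegative multiple of $\xi_i-\eta_i$. If $C\cap\ker L$ contained some $u\ne0$, then for small $\tau>0$ the point $\eta+\tau u$ would lie coordinatewise between $\eta$ and $\xi$. It would thus be a point of $F$ closer to $\xi$. Hence $C\cap\ker L=\{0\}$, and compactness of the unit sphere gives $H_C>0$ with $\|u\|\le H_C\|Lu\|$ on $C$. At most $3^s$ cones can occur. Let $H$ be the largest $H_C$ and take $u=\xi-\eta$. $\square$

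The next proposition contains the error bound [17, Proposition 2.2].

**Proposition 2.1.** *There is $H>0$ such that*

$$
d(x)^2\le 2H^2\,(1+p(x))\,(h(x)-\bar h),\qquad\forall\,x\in\mathbb R^n. \tag{3}
$$

*Consequently, for every $r>0$ there is $\kappa>0$ such that*

$$
d(x)\le\kappa\|q\|\qquad\text{whenever } d(x)\le r\text{ and }q\in\partial h(x). \tag{4}
$$

*Proof.* Fix $\bar x\in\Omega$. Since $0\in\partial h(\bar x)$, there are vectors $v_j$ with

$$
\|v_j\|\le1,\qquad\langle v_j,B_j\bar x\rangle=\|B_j\bar x\|,\qquad \mathcal A^*(\mathcal A\bar x-b)+\sum_jB_j^*v_j=0 .
$$

Expanding the quadratic term of $h$ about $\bar x$ therefore gives

$$
h(x)-\bar h=\tfrac12\|\mathcal A(x-\bar x)\|^2+\sum_j\Delta_j(x),\qquad \Delta_j(x):=\|B_jx\|-\langle v_j,B_jx\rangle\ge0. \tag{5}
$$

With $t_j=\|B_jx\|$, expanding the square also gives

$$
\|B_jx-t_jv_j\|^2+(1-\|v_j\|^2)\,t_j^2=2t_j\,\Delta_j(x). \tag{6}
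$$

Now regard $t$ as an independent variable. Let $F$ be the set of $(x,t)\in\mathbb R^n\times\mathbb R_+^N$ that solve the linear system

$$
\mathcal Ax=\mathcal A\bar x,\qquad B_jx-t_jv_j=0,\qquad\sqrt{1-\|v_j\|^2}\;t_j=0\qquad(j=1,\dots,N). \tag{7}
$$

If $(x,t)\in F$, then for each $j$ we have $B_jx=t_jv_j$ with $t_j=0$ or $\|v_j\|=1$. Hence $\Delta_j(x)=0$, and $x\in\Omega$ by (5).

For an arbitrary $x$, choose $t_j=\|B_jx\|$, so that $t_j\le p(x)$. By (6) and (5), the squared residual of (7) at $(x,t)$ is

$$
\|\mathcal A(x-\bar x)\|^2+2\sum_jt_j\Delta_j(x)\le2(1+p(x))(h(x)-\bar h).
$$

Taking $x=\bar x$ shows that $F\neq\emptyset$. Since $d(x)\le\operatorname{dist}((x,t),F)$, Lemma 2.1 yields (3).

Finally, if $q\in\partial h(x)$, then $h(x)-\bar h\le\langle q,x-\Pi(x)\rangle\le\|q\|\,d(x)$. Thus (3) implies (4) with $\kappa=2H^2\max\{1+p(x)\mid d(x)\le r\}$. $\square$

## 3 The surrogate Jacobian of $\mathrm{Prox}_p$

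In this section only, the groups are disjoint, and $\partial$ applied to a vector-valued map denotes Clarke's generalized Jacobian. For a nonexpansive map, this has nonempty values, is uniformly bounded and has closed graph [1, Proposition 2.6.2].

Write $p=\varphi+\phi$ with $\varphi:=\lambda_1\|\cdot\|_1$, and let $T_c:=\mathrm{Prox}_{c\|\cdot\|}$. Then $S:=\mathrm{Prox}_\varphi$ applies $T_{\lambda_1}$ to each coordinate, and $Q:=\mathrm{Prox}_\phi$ applies $T_{\lambda_2\omega_l}$ to the $l$-th group. With blocks indexed by the groups, the multifunction of [17, (10)] is

$$
\mathcal M(u):=\big\{\mathrm{Diag}(J_1,\dots,J_\nu)\,\Theta\ \big|\ \Theta\in\partial S(u),\ J_l\in\partial T_{\lambda_2\omega_l}(v_{G_l}),\ v=S(u)\big\}.
$$

The proof below uses the proximal decomposition argument of Yu [15] and the usual Taylor argument for piecewise smooth maps (cf. [4, Lemma 3.3]).

**Theorem 3.1.** *The multifunction $\mathcal M$ is upper semicontinuous with nonempty compact values, and every $M\in\mathcal M(u)$ is symmetric and positive semidefinite. Moreover, as $u'\to u$, uniformly over $M\in\mathcal M(u')$,*

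$$
\mathrm{Prox}_p(u')-\mathrm{Prox}_p(u)-M(u'-u)=O(\|u'-u\|^2).
$$

*Proof.* The first assertion holds because $\mathcal M$ has nonempty values, is uniformly bounded and has closed graph.

For $c>0$, the map $T_c$ vanishes on the ball of radius $c$. Outside the ball it equals $R(v):=(1-c/\|v\|)v$, whose derivative is $R'(v)=(1-c/\|v\|)I+c\,vv^T/\|v\|^3$. Thus $\partial T_c(v)$ is $\{0\}$ inside the ball, $\{R'(v)\}$ outside it, and the segment joining these matrices on the sphere. It follows that:

(i) each $J\in\partial T_c(v)$ has the form $aI+\beta vv^T$ with $a,\beta\ge0$;

(ii) $T_c(v')-T_c(v)-J(v'-v)=O(\|v'-v\|^2)$ for $J\in\partial T_c(v')$ and $v'\to v$.

Indeed, for $v'$ near $v$, the remainder in (ii) is either zero or $\tau[R(v')-R(v)-R'(v')(v'-v)]$ with $\tau\in[0,1]$ and $\|v\|\ge c$. Both statements are trivial for $T_0=I$.

Let $v=S(u)$. Each $\Theta\in\partial S(u)$ is diagonal and nonnegative, with $\Theta_{ii}=1$ whenever $v_i\ne0$. By (i), the $l$-th block of $M\in\mathcal M(u)$ is

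$$
(aI+\beta v_{G_l}v_{G_l}^T)\,\Theta_{G_lG_l}=a\,\Theta_{G_lG_l}+\beta v_{G_l}v_{G_l}^T,
$$

which is symmetric and positive semidefinite.

Let $x=Q(v)$. Each $x_i$ is a nonnegative multiple of $v_i$, so $u-v\in\partial\varphi(v)\subseteq\partial\varphi(x)$. Adding $v-x\in\partial\phi(x)$ gives $u-x\in\partial p(x)$, that is, $\mathrm{Prox}_p=Q\circ S$. For $M=J\Theta\in\mathcal M(u')$ and $v'=S(u')$, the remainder in the theorem is therefore

$$
[Q(v')-Q(v)-J(v'-v)]+J\,[S(u')-S(u)-\Theta(u'-u)].
$$

Both brackets are $O(\|u'-u\|^2)$ by (ii), and $\|J\|\le1$. $\square$

## 4 The inexact augmented Lagrangian method

The dual of (P) is

$$
(\mathrm D)\qquad\max\ g(y,z):=-\langle b,y\rangle-\tfrac12\|y\|^2-p^*(z)\quad\text{s.t.}\quad\mathcal A^*y+z=0 .
$$

Minimizing its augmented Lagrangian over $z$, at the multiplier $x^k$ and the penalty $\sigma_k$, gives

$$
\psi_k(y):=\min_z\Big\{-g(y,z)+\frac{\sigma_k}2\|\mathcal A^*y+z-\sigma_k^{-1}x^k\|^2\Big\}-\frac{\|x^k\|^2}{2\sigma_k}.
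$$

**Algorithm 1** ([17]). Choose $x^0\in\mathbb R^n$ and $0<\sigma_0\le\sigma_1\le\cdots$. For $k=0,1,\dots$, compute

$$
\begin{aligned}
y^{k+1}&\approx\arg\min\psi_k,\\
z^{k+1}&=\mathrm{Prox}_{p^*/\sigma_k}(\sigma_k^{-1}x^k-\mathcal A^*y^{k+1}),\\
x^{k+1}&=x^k-\sigma_k(\mathcal A^*y^{k+1}+z^{k+1}).
\end{aligned}
$$

Let $\{\varepsilon_k\}$ and $\{\delta_k\}$ be nonnegative and summable, with $\delta_k<1$. In terms of $e^k:=\nabla\psi_k(y^{k+1})$, the stopping criteria of [17] are

$$
(\mathrm A')\quad\sigma_k\|e^k\|^2\le\varepsilon_k^2,\qquad\qquad(\mathrm B')\quad\sigma_k\|e^k\|^2\le\delta_k^2\|x^{k+1}-x^k\|^2 .
$$

The optimality condition for $z^{k+1}$ reads $x^{k+1}\in\partial p^*(z^{k+1})$. Together with the gradient formula for the Moreau envelope, it gives the three relations that we use:

$$
z^{k+1}\in\partial p(x^{k+1}),\qquad \mathcal A^*y^{k+1}+z^{k+1}=\frac{x^k-x^{k+1}}{\sigma_k},\qquad e^k=y^{k+1}-(\mathcal Ax^{k+1}-b). \tag{8}
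$$

### 4.1 Convergence and rates

The following lemma compares one step of the algorithm with an arbitrary point of the graph of $\partial h$.

**Lemma 4.1.** *For all $w\in\mathbb R^n$ and $q\in\partial h(w)$,*

$$
2\langle x^k-x^{k+1}-\sigma_kq,\ x^{k+1}-w\rangle\ \ge\ \sigma_k\|y^{k+1}-(\mathcal Aw-b)\|^2-\sigma_k\|e^k\|^2 .
$$

*Proof.* Write $q=\mathcal A^*(\mathcal Aw-b)+z$ with $z\in\partial p(w)$, and put $a:=y^{k+1}-(\mathcal Aw-b)$. By (8), we have $x^k-x^{k+1}-\sigma_kq=\sigma_k(\mathcal A^*a+z^{k+1}-z)$ and $\mathcal A(x^{k+1}-w)=a-e^k$. Since $\partial p$ is monotone, the left side is at least $2\sigma_k\langle a,a-e^k\rangle\ge\sigma_k(\|a\|^2-\|e^k\|^2)$. $\square$

For $w\in\Omega$ and $q=0$, the lemma becomes

$$
\|x^{k+1}-w\|^2+\|x^{k+1}-x^k\|^2+\sigma_k\|y^{k+1}-(\mathcal Aw-b)\|^2\le\|x^k-w\|^2+\sigma_k\|e^k\|^2. \tag{9}
$$

Directly from the definitions of $h$ and $g$, we also have

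$$
h(x)-g(y,z)=\langle\mathcal A^*y+z,x\rangle+\tfrac12\|y-(\mathcal Ax-b)\|^2+\big[p(x)+p^*(z)-\langle z,x\rangle\big]. \tag{10}
$$

The bracket is nonnegative, and it vanishes when $z\in\partial p(x)$.

We can now prove the main theorem. It contains [17, Theorem 4.1], where the initial point must satisfy the stronger condition $d(x^0)\le r-\alpha$ with $\alpha\ge\sum_k\varepsilon_k$.

**Theorem 4.1.** *Let $\{(y^k,z^k,x^k)\}$ be generated by Algorithm 1 under $(\mathrm A')$. Then $\{x^k\}$ converges to a point of $\Omega$, and $\{(y^k,z^k)\}$ converges to the unique solution of $(\mathrm D)$.*

*Suppose that $(\mathrm B')$ also holds. Let $r>0$ satisfy $d(x^0)\le r$, and let $\kappa>0$ be any constant for which (4) holds; one exists by Proposition 2.1. Then, for all $k\ge0$,*

$$
d(x^{k+1})\le\mu_k\,d(x^k), \tag{11a}
$$

$$
\|\mathcal A^*y^{k+1}+z^{k+1}\|\le\mu_k'\,d(x^k), \tag{11b}
$$

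$$
\sup(\mathrm D)-g(y^{k+1},z^{k+1})\le h(x^{k+1})-g(y^{k+1},z^{k+1})\le\mu_k''\,d(x^k), \tag{11c}
$$

*where*

$$
\mu_k:=\frac{\delta_k+(1+\delta_k)\kappa/\sqrt{\kappa^2+\sigma_k^2}}{1-\delta_k},\qquad\mu_k':=\frac1{(1-\delta_k)\sigma_k},
$$

$$
\mu_k'':=\frac{\delta_k^2\|x^{k+1}-x^k\|+\|x^{k+1}\|+\|x^k\|}{2(1-\delta_k)\sigma_k}.
$$

*All three factors tend to $0$ if $\sigma_k\uparrow\infty$.*

*Proof.* **Convergence.** Fix $w\in\Omega$, and put $\bar y:=\mathcal Aw-b$ and $\bar z:=-\mathcal A^*\bar y$. Summing (9) and using $(\mathrm A')$ and $\sigma_k\ge\sigma_0$, we find that $\{x^k\}$ is bounded, $x^{k+1}-x^k\to0$ and $y^k\to\bar y$. Also $e^k\to0$, and $z^k\to\bar z$ by (8).

Let $\bar x$ be a cluster point of $\{x^k\}$. Passing to the limit in (8) gives $\bar z\in\partial p(\bar x)$ and $\bar y=\mathcal A\bar x-b$. Hence $0\in\partial h(\bar x)$. Now (9) with $w=\bar x$ gives

$$
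\|x^k-\bar x\|^2\le\|x^j-\bar x\|^2+\sum_{i\ge j}\varepsilon_i^2\qquad(k\ge j),
$$

so the whole sequence converges to $\bar x$.

By (10) at $x=\bar x$, we have $g(\bar y,\bar z)=\bar h$, while every feasible $(y,z)$ satisfies $g(y,z)\le\bar h-\frac12\|y-\bar y\|^2$. Thus $(\bar y,\bar z)$ is the unique solution of (D), and $\sup(\mathrm D)=\bar h$.

**Proof of (11b) and (11c).** Taking $w=\Pi(x^k)$ in (9) and using $(\mathrm B')$, we get

$$
d(x^{k+1})^2+(1-\delta_k^2)\|x^{k+1}-x^k\|^2\le d(x^k)^2 .
$$

Therefore, for all $k$,

$$
d(x^k)\le r\qquad\text{and}\qquad\|x^{k+1}-x^k\|\le\frac{d(x^k)}{1-\delta_k}. \tag{12}
$$

In view of (8), this proves (11b). Next, (10), (8) and $(\mathrm B')$ give

$$
\begin{aligned}
2\sigma_k\big[h(x^{k+1})-g(y^{k+1},z^{k+1})\big]&=2\langle x^k-x^{k+1},x^{k+1}\rangle+\sigma_k\|e^k\|^2\\
&\le\langle x^k-x^{k+1},x^k+x^{k+1}\rangle+\delta_k^2\|x^{k+1}-x^k\|^2 .
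\end{aligned}
$$

The Cauchy–Schwarz inequality and (12) yield the second inequality in (11c). The first holds because $\sup(\mathrm D)=\bar h$.

**Proof of (11a).** Let $\hat x:=\mathrm{Prox}_{\sigma_kh}(x^k)$, so that $q:=(x^k-\hat x)/\sigma_k\in\partial h(\hat x)$. Lemma 4.1 with $w=\hat x$ gives $2\|x^{k+1}-\hat x\|^2\le\sigma_k\|e^k\|^2$. By $(\mathrm B')$ and (12),

$$
\|x^{k+1}-\hat x\|\le\frac{\delta_k}{1-\delta_k}\,d(x^k).
$$

Since $\partial h$ is monotone, $\langle q,\hat x-\Pi(x^k)\rangle\ge0$, and hence

$$
d(x^k)^2=\|\sigma_kq+\hat x-\Pi(x^k)\|^2\ge\sigma_k^2\|q\|^2+d(\hat x)^2 .
$$

In particular $d(\hat x)\le r$, so (4) gives $\|q\|\ge d(\hat x)/\kappa$. It follows that $d(\hat x)\le\kappa\,d(x^k)/\sqrt{\kappa^2+\sigma_k^2}$. By the triangle inequality,

$$
d(x^{k+1})\le\Big(\frac{\kappa}{\sqrt{\kappa^2+\sigma_k^2}}+\frac{\delta_k}{1-\delta_k}\Big)d(x^k)\le\mu_k\,d(x^k).
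$$

The last assertion holds because $\delta_k\to0$ and $\{x^k\}$ is bounded. $\square$

**Remark 4.1.** Inequality (11c) bounds the duality gap without the Lipschitz term of [17, Remark 4.1]. The proof also gives rates for the dual iterates. By (5), $\mathcal Aw-b=\bar y$ for every $w\in\Omega$. Hence (9), $(\mathrm B')$ and (11b) imply

$$
\|y^{k+1}-\bar y\|\le\sigma_k^{-1/2}\,d(x^k),\qquad\|z^{k+1}-\bar z\|\le\big(\mu_k'+\|\mathcal A\|\sigma_k^{-1/2}\big)\,d(x^k).
$$

## 5 Conclusion

We have derived the convergence theorem of [17] from the identity (6), an elementary bound for linear systems, and Lemma 4.1. The proof applies unchanged to every norm of the form (2), including the overlapping SGLasso regularizer. For overlapping groups, the efficient evaluation of $\mathrm{Prox}_p$ remains a separate computational question.
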